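# Approximation Algorithms for Orienting Modules and Routing All Nets at Once

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flipping or rotating a module turns each of its pins into a multiport terminal. Known performance bounds for multiport routing treat one net at a time, although one orientation must serve every net on the module. We study the coupled problem: choose one configuration per module to minimize the total rectilinear Steiner length of all nets, where each net has at most one pin per module. Our main result is a deterministic polynomial-time approximation scheme under two conditions. The modules must have bounded density, as nonoverlapping rectangles of bounded aspect ratio do. Any two terminals of a net must be separated by a fixed fraction of the smaller one's diameter. The number of nets, their sizes, and the sizes of the modules are unrestricted. Unless P = NP, neither condition can be dropped. The scheme rests on a structure theorem: within a factor of $1+\epsilon$, rectilinear Steiner length is a sum of terms that each read one bitmap of constant size. For flips and rotations in place of $n$ arbitrary nonoverlapping rectangles with $k$ nets, we give a randomized $O(\sqrt{\log(n+k)})$ approximation. Any improvement of this order would carry over to Min UnCut.**

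***Index Terms*—Approximation schemes, group Steiner problem, module orientation, multiport terminals, pin assignment, wiring estimation.**

## I. Introduction

A placed module can often be flipped, rotated, or given a different pin assignment. Helvig, Robins, and Zelikovsky [16] use this freedom as their first motivation for the group Steiner problem, in which a tree must reach one port of each terminal. That formulation describes a single net. On a chip, turning a module moves all of its pins together, and the ports preferred by different nets may belong to incompatible orientations.

In this paper we keep that coupling. Distances are rectilinear unless stated otherwise, and $SMT(P)$ is the length of a rectilinear Steiner minimal tree for $P$.

**The Coupled Group Steiner Problem:** we are given $n$ modules, each with an explicit list $\Omega_i$ of *configurations*, and $k$ nets. A net $N$ is a set of at least two modules and has a weight $w_N\ge0$. For each $i\in N$ and $a\in\Omega_i$, we are given a *port* $p(N,i,a)\in\mathbb Z^2$. Choose $\sigma_i\in\Omega_i$ for every module, and a tree for every net, to minimize the total weighted length. With optimal trees, this length is

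$$cost(\sigma)=\sum_N w_N\,SMT(P_N(\sigma)),\qquad P_N(\sigma)=\{p(N,i,\sigma_i):i\in N\}.$$

We call the points of $P_N(\sigma)$ *pins*. We write $\sigma^*$ for an optimal choice and $OPT$ for its cost. Congestion between nets is not modeled. The formulation covers several layout tasks.

- In module orientation, $\Omega_i$ consists of up to eight symmetries of a rectangle.
- In pin assignment, $\Omega_i$ lists the permitted arrangements of the pins of a module.
- For a cell with a bounded number of multiport terminals, $\Omega_i$ can list all combinations of an orientation and one port per terminal.
- With one net, we recover the rectilinear group Steiner problem with weak connectivity, as in [16].

The one-net problem is now well understood. For $g$ groups in a graph, the bound $O(\sqrt g\log g)$ of [16] has been lowered to $O(\log^2 g)$ by Belgi and Nutov [6], building on Hajiaghayi and Yun [13]. Approximation schemes are known for one tour through disjoint fat regions [22], and for one tree through faces of a planar graph [5]. The orientation problem for many nets is NP-hard [9]. It has been attacked by graph decomposition [9] and integer programming [24], but we know of no earlier performance bound for its Steiner length objective. The geometric dynamic programs of Arora [4] and Mitchell [21] record how the tree crosses each cell boundary. Applied to a netlist, they need tables exponential in the number of crossing nets.

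To state our results, let the *terminal* $X_{N,i}$ be the set $\{p(N,i,a):a\in\Omega_i\}$. The *site* of module $i$ is the union of its terminals, and $s_i$ is the diameter of the site.

- An instance is *$\beta$-sparse* if, for every $r>0$, each axis-parallel square of side $r$ meets at most $\beta$ sites of diameter at least $r$.
- An instance is *$\kappa$-separated*, where $0<\kappa\le1$, if any two terminals $X,X'$ of the same net satisfy $dist(X,X')\ge\kappa\min\{diam\,X,\ diam\,X'\}$.

The first condition is the usual low-density assumption of computational geometry. By an area count, it holds with $\beta=9(1+\lambda)^2$ for nonoverlapping rectangles of aspect ratio at most $\lambda$, whatever their sizes. The second involves only the *smaller* terminal. If modules share no grid point, it is automatic for every pair that includes a cell of bounded size, even one placed against a large macro.

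For fixed $\beta$, $\kappa$, and $\epsilon$, we find a $(1+\epsilon)$-approximation on all sparse and separated instances in polynomial time. The main tool is a formula for Steiner length in which no information passes between regions. Thus our dynamic program stores only module configurations and has no state for any net. For the orientation of nonoverlapping rectangles, we obtain a ratio of $O(\sqrt{\log(n+k)})$ with neither condition.

Section II proves the formula, and Section III derives the scheme. Section IV treats runtime and wiring estimation. Section V handles arbitrary floorplans, and Section VI concludes. The Appendix gives the lower bounds.

## II. Steiner Length as a Sum of Local Terms

In this section, we show that $SMT(P)$ can be estimated by viewing $P$ through small windows at all magnifications. Related ideas include the local component counts of [8] and the cell-by-cell construction of [3], both for spanning trees. Li et al. [20] split a Steiner instance into ranges of distances and contract the shorter connections, and we use that idea as well. What we need in addition is a window size that does not grow with the number of points or scales.

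Fix an integer $m\ge100$, and put $\delta=1/m$, $K=14m$, and $\Gamma=4Km+1$. Let $P\subset\mathbb Z^2$ be a nonempty set of diameter at most $\Delta$, where $\Delta\ge1$. A *network* is a finite union of segments, and $len$ denotes its rectilinear length. We use two standard facts.

- Some Steiner minimal tree lies on the horizontal and vertical lines through the given points, inside their bounding box [14].
- A connected network through $j\ge2$ points that are pairwise more than $h$ apart has length at least $jh/2$, since it must leave $j$ disjoint balls of radius $h/2$.

Our first lemma is a rectilinear form of a result of Levcopoulos and Lingas [19].

*Lemma 1:* There is a network $H$ with $len(H)\le(1+\delta)SMT(P)$ in which any $p,p'\in P$ are joined by a path of length at most $K|p-p'|$.

*Proof:* Take a Steiner minimal tree $T$ made of unit grid edges, and let $V$ be the set of their endpoints and midpoints. The closest pairs of $V$ are exactly the pairs adjacent along $T$. Hence $T$ is the unique Euclidean minimum spanning tree of $V$.

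A Delaunay triangulation of $V$ is a planar graph that contains $T$ and has Euclidean stretch less than $2.42$ [17]. (Degeneracies are resolved by an arbitrarily small perturbation.) For every $t>0$, a weighted planar graph has a subgraph of stretch $2t+1$ that contains a minimum spanning tree and weighs at most $1+1/t$ times as much as that tree [2]. Apply this with $t=2m$. The added edges have rectilinear length at most $\sqrt2\,len(T)/(2m)$. The rectilinear stretch is at most $\sqrt2\cdot2.42\,(4m+1)\le K$. □

A *scale* is an integer $e$ with $-m\le e\le\lceil\log_\Gamma\Delta\rceil$. Its *pitch*, *hop length*, and *margin* are

$$t_e=\Gamma^e,\qquad h_e=m\,t_e,\qquad \mu_e=5K h_{e+m}.$$

A *window* of scale $e$ is a half-open square of side $(m+2)\mu_e$ with corners in $\mu_e\mathbb Z^2$. Its *core* is the concentric half-open square of side $m\mu_e$. Every point lies in $(m+2)^2$ windows of each scale.

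A point $y\in t_e\mathbb Z^2$ *represents* $p\in P$ if $|y-p|\le2t_e$. A *picture* of $P$ at scale $e$ is a set $Y_e\subset t_e\mathbb Z^2$ such that each point of $Y_e$ represents some point of $P$, and each point of $P$ is represented.

Let $W$ be a window of scale $e$, and let $Y=Y_e\cap W$. A *hop* is a free connection between two points of $Y$ at distance at most $h_e$. A *required pair* consists of two points of $Y$ at distance at most $3h_{e+m}$, at least one of which is in the core. Define $g(W,Y)$ as the least length of a set of edges of the grid $t_e\mathbb Z^2$, inside $W$, that together with the hops connects every required pair. Finally, put

$$G=\frac1{m^3}\sum_e\ \sum_{W\text{ of scale }e} g(W,Y_e\cap W).\tag{1}$$

The next two lemmas hold for every choice of pictures.

*Lemma 2:* The optimal window solutions can be assembled into a tree spanning $P$ of length at most $(1+4\delta)G$.

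*Proof:* Classify the windows by three residues modulo $m$: that of $e$, and those of the coordinates of the lower left corner in units of $\mu_e$. One of the $m^3$ classes has total value at most $G$. At each of its scales, the cores of this class tile the plane.

We process the scales of this class in increasing order. The invariant before scale $e$ is that any two points of $P$ within distance $2h_e$ are already connected. It holds initially, since the first scale is negative and so has $2h_e<1$.

Consider a window of scale $e$ in the class. Points of $P$ whose representatives coincide or are joined by a hop lie within $h_e+4t_e\le2h_e$ of each other. They are therefore connected.

For each component $Z$ of the window's solution, choose a maximal subset of $Y\cap Z$ with pairwise distances greater than $h_e$. If it has $j\ge2$ points, add $Z$ to the wiring, and join each chosen point to a point of $P$ that it represents. These joins cost at most $2t_ej\le4\delta\,len(Z)$. If $j\le1$, add nothing. Every point of $Y\cap Z$ is within one hop of a chosen point, so in either case all points of $P$ represented in $Y\cap Z$ are now connected.

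Two points of $P$ within distance $2h_{e+m}$ have representatives within distance $3h_{e+m}\le\mu_e$. These form a required pair in the window whose core contains the first of them. This proves the invariant for $e+m$. After the last scale we have $2h_{e+m}\ge\Delta$, so the wiring connects $P$. □

*Lemma 3:* $G\le(1+20\delta)SMT(P)$.

*Proof:* Take $H$ from Lemma 1, and let $\tau(x)=dist(x,P)$. Fix a window $W$ of scale $e$, and write $t=t_e$, $h=h_e$, $h'=h_{e+m}$, and $Y=Y_e\cap W$. We charge $W$ to

$$H_W=\{x\in H\cap W:\ t\le\tau(x)\le4Kh'\}.$$

This set has finitely many components, because $\tau$ is piecewise linear on each segment.

For each component $Z$, let $Y_Z$ consist of the points of $Y$ within distance $3t$ of some point of $Z$. Choose a maximal subset of $Y_Z$ with pairwise distances greater than $h$. If it has $j\ge2$ points, buy a Steiner minimal tree for them, which can be drawn on the grid inside $W$. Joining these points to $Z$ shows that this tree has length at most $len(Z)+3tj$. Its length is also at least $jh/2$, so

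$$3tj\le\frac{3t}{h/2-3t}\,len(Z)\le12\delta\,len(Z).$$

Thus we spend at most $(1+12\delta)len(H_W)$. Each set $Y_Z$ is then connected by purchased edges and hops.

We check that every required pair $y,y'$ is connected. Let $y$ be in the core, and let $y,y'$ represent $p,p'$. Since $|p-p'|\le4h'$, there is a $p$-$p'$ path in $H$ of length at most $4Kh'$. All points within distance $3t$ of this path are within $4Kh'+5t<\mu_e$ of $y$, and so lie in $W$.

Cut the path into finitely many closed subpaths, alternating between *low* ones, where $\tau\le t$, and *high* ones, where $\tau\ge t$. The first and last are low. Associate with each subpath the points of $Y$ within distance $3t$ of it.

- A high subpath lies in one component $Z$, so its associated points are connected.
- A low subpath is covered by the closed balls of radius $3t$ around its associated points. It is connected, and intersecting balls have centers at most $6t\le h$ apart. So its associated points are connected by hops.

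Consecutive subpaths meet at a point with $\tau=t$, and hence share an associated point. Since $y$ is associated with the first subpath and $y'$ with the last, the pair is connected. We conclude that $g(W,Y)\le(1+12\delta)len(H_W)$.

It remains to count the charges. If $x\in H_W$, then $t_e\le\tau(x)<t_{e+m+1}$. This allows at most $m+1$ scales for $x$, with $(m+2)^2$ windows at each. Therefore

$$G\le(1+12\delta)\frac{(m+1)(m+2)^2}{m^3}(1+\delta)SMT(P)\le \exp(18\delta)\,SMT(P),$$

and $\exp(18\delta)\le1+20\delta$ for $\delta\le1/100$. □

Measured in pitches, all windows have the same side $m^{O(m)}$. We have proved the following.

*Theorem 1:* For every $m\ge100$, every nonempty $P\subset\mathbb Z^2$ of diameter at most $\Delta$, and all pictures of $P$, the sum (1) satisfies

$$\frac{SMT(P)}{1+4/m}\le G\le(1+20/m)\,SMT(P).$$

Each term $g(W,Y_e\cap W)$ equals $t_e$ times a function of a bitmap of side $m^{O(m)}$. This function depends only on $m$.

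## III. An Approximation Scheme

Theorem 1 replaces the objective by terms that each involve few modules. We next fix a small share of the modules, so that the remaining interactions form a tree. An arbitrary fixed configuration would be too expensive: turning a macro may pull its pins far from the small cells beside it. We therefore choose defaults as follows.

For a port $p$ of a terminal of $N$, let $\rho_N(p)$ be its distance to the union of the other terminals of $N$. Put

$$r_i(a)=\sum_{N\ni i}w_N\,\rho_N(p(N,i,a)).$$

The *default* configuration $a_i$ minimizes $r_i(a)$ over $\Omega_i$.

*Lemma 4:* We have $\sum_i r_i(a_i)\le2\,OPT$. If the instance is $\kappa$-separated, and $\sigma'$ is obtained from $\sigma^*$ by giving the modules of a set $F$ their defaults, then

$$cost(\sigma')\le OPT+\frac2\kappa\sum_{i\in F}r_i(a_i).$$

*Proof:* Doubling an optimal tree gives a tour of the pins of $N$ under $\sigma^*$, of length at most $2\,SMT(P_N(\sigma^*))$. The tour edge leaving a pin $p$ has length at least $\rho_N(p)$. Hence $\sum_i r_i(a_i)\le\sum_i r_i(\sigma_i^*)\le2\,OPT$.

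Now let $p$ be any port of a terminal $X$ of $N$, and let $X'$ be the other terminal nearest to $p$. By separation, one of $X$ and $X'$ has diameter at most $\rho_N(p)/\kappa$. The pin that $\sigma^*$ selects in that terminal is within $(1+1/\kappa)\rho_N(p)\le(2/\kappa)\rho_N(p)$ of $p$. Attaching each default port of $F$ to the optimal tree of its net in this way proves the second claim. □

Call module $i$ *large* at scale $e$ if $s_i>t_e$. To obtain a picture of $P_N(\sigma)$ at scale $e$, take the actual port of each large module and the default port of every other module. Round each to a nearest point of $t_e\mathbb Z^2$, by a fixed rule. Each pin moves by at most $2t_e$, as a picture requires. Let $G_N(\sigma)$ be the resulting sum (1), and put $G(\sigma)=\sum_Nw_NG_N(\sigma)$.

We now use the nested shifted grids of Erlebach, Jansen, and Seidel [10]. Put $b_e=(m+3)\mu_e$, and fix a *shift* $u\in\{0,\dots,m-1\}$. The horizontal and vertical lines at coordinates $(u+mj)b_e$, $j\in\mathbb Z$, divide the plane into half-open *cells* of scale $e$. Since $\Gamma\equiv1\pmod m$, each cell below the top scale lies in one *parent* cell of the next scale.

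Let $Q^+$ be the cell $Q$ extended by $b_e$ on every side. We keep only cells for which $Q^+$ meets a site. The extension of a cell lies inside that of its parent, so the kept cells form a forest. Assign each window to the cell of the same scale that contains its lower left corner.

For $s_i>0$, let $e(i)$ be the greatest scale at which $i$ is large. We *freeze* module $i$ at its default if its site meets $Q^+$ for more than one cell of scale $e(i)$. Modules with $s_i=0$ offer no real choice and also take their defaults. The *bag* of a cell $Q$ of scale $e$ consists of the unfrozen modules that are large at scale $e$ and whose sites meet $Q^+$.

*Lemma 5:* In a $\beta$-sparse instance, the following hold.

1. Each module is frozen for at most six shifts.
2. For every net, the terms of the windows assigned to $Q$ depend only on the configurations in the bag of $Q$. They vanish if $Q$ is not kept.
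3. The cells whose bags contain a given module form a connected subtree.
4. Each bag contains at most $\beta m^{O(m)}$ modules.

*Proof:* 1) Let $e=e(i)$. Since $s_i\le t_{e+1}\le b_e$, the site lies in two consecutive vertical strips of the form $[jb_e,(j+1)b_e)\times\mathbb R$, and likewise in two horizontal strips. These strips have six bounding lines, each of which is a cell boundary for exactly one shift. For any other shift, the site meets only one extended cell.

2) A window assigned to $Q$ lies in $Q^+$, together with all points within distance $t_e$ of it. So only modules whose sites meet $Q^+$ can contribute a point to it. Those that are frozen or not large contribute fixed points.

3) An unfrozen module $i$ is in exactly one bag of scale $e(i)$, and in none of greater scale. If it is in a bag of smaller scale, then it is also in the parent's bag.

4) The square $Q^+$ is covered by $((m+2)b_e/t_e)^2=m^{O(m)}$ squares of side $t_e$. Each meets at most $\beta$ sites of large modules. □

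By parts 2 and 3, we can minimize $G(\sigma)$ exactly over the unfrozen modules. For each cell and each configuration of its bag, store the least total of the terms assigned to that cell and its descendants. This equals the cell's own terms plus, for each child, the least entry that agrees on the shared modules. Fig. 1 gives the complete algorithm.

> **Coupled Group Steiner Scheme**
>
> **Input:** A $\beta$-sparse, $\kappa$-separated instance, and $0<\epsilon\le1$
> **Output:** A configuration for each module and a tree for each net
>
> 1. Set $m=\lceil100/(\kappa\epsilon)\rceil$ and compute the defaults.
> 2. **For** each shift $u$, freeze the indicated modules and minimize $G(\sigma)$ by dynamic programming.
> 3. Keep the choice $\sigma$ with the least value of $G$.
> 4. **Output** $\sigma$ and, for each net, the tree of Lemma 2.

Fig. 1. The approximation scheme. Its tables are indexed by module configurations only.

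*Theorem 2:* On every $\beta$-sparse, $\kappa$-separated instance, the scheme of Fig. 1 returns trees of total weighted length at most $(1+\epsilon)OPT$.

*Proof:* By Lemma 4 and part 1 of Lemma 5, the frozen set $F$ of some shift satisfies $\sum_{i\in F}r_i(a_i)\le12\delta\,OPT$. For this shift, Lemma 4 supplies a choice $\sigma'$ that respects the freezing and costs at most $(1+24\delta/\kappa)OPT$. By Lemmas 2 and 3, the output has length at most

$$(1+4\delta)G(\sigma)\le(1+4\delta)G(\sigma')\le(1+4\delta)(1+20\delta)(1+24\delta/\kappa)OPT.$$

The product of the three factors is at most $\exp(48\delta/\kappa)\le1+\epsilon$. □

## IV. Runtime and Wiring Estimation

Let $L$ be the binary input length, $q\ge2$ an upper bound on the list lengths, and $\Delta$ the diameter of the set of all ports. There are $O(m+L)$ scales. At each scale, a port is relevant to $O(m^2)$ windows and at most four cells. Each window problem lives on a grid of size $m^{O(m)}$ and can be solved by enumeration. Each table has at most $q^{\beta m^{O(m)}}$ entries. This gives the following bound.

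*Theorem 3:* On $\beta$-sparse, $\kappa$-separated instances, the scheme runs in deterministic time $q^{C}L^{O(1)}$, where $C=\beta m^{O(m)}$ and $m=\lceil100/(\kappa\epsilon)\rceil$.

For module orientation we have $q\le8$, so the degree of the polynomial does not depend on $\epsilon$, $\beta$, or $\kappa$.

Theorem 1 also gives an incremental wiring estimator, with no condition on the pins.

*Corollary 1:* For fixed $\epsilon>0$, a $(1+\epsilon)$-approximation of $SMT(P)$, for $P\subseteq\{0,\dots,\Delta\}^2$, can be maintained deterministically with $O(\log\Delta)$ dictionary and arithmetic operations per insertion or deletion.

*Proof:* At each scale, round the pins to the grid and store a count for each occupied grid point. An update changes one count per scale. Re-evaluate the $(m+2)^2$ windows containing that point and adjust (1). With $m=O(1/\epsilon)$, report $(1+4\delta)G$. □

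A randomized dynamic scheme for Euclidean Steiner trees, based on Arora's method, appears in [7].

## V. Arbitrary Floorplans

We now drop both conditions and restrict the configurations instead. In a *floorplan instance*, the modules are axis-parallel rectangles $R_i$ of positive area with disjoint interiors. The list $\Omega_i$ is a nonempty subset of the symmetry group $\Sigma_i$ of $R_i$, which has eight elements for a square and four otherwise. The port $p(N,i,a)$ is the image under $a$ of a given point of $R_i$.

We reduce this problem to *Min 2CNF Deletion*: given weighted clauses of at most two literals, find an assignment that minimizes the weight of the violated clauses. For $\nu$ variables, that problem has a randomized polynomial-time $O(\sqrt{\log\nu})$ approximation [1]. Weights are handled by the usual scaling and duplication, and *hard* clauses are simulated by sufficiently large weights.

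The first step is to show that a short tree for a net can lie in only two places. Choose two modules of $N$ and an axis-parallel line separating them. Among the images of the first module's pin under its full symmetry group, at most two are closest to the line. Call them the *anchors* of $N$, and let $D_N$ be their distance, which is zero if there is only one.

A point is *near* an anchor if it differs from it by less than $D_N/10$ in each coordinate. Let $E_{N,i,s}\subseteq\Sigma_i$ be the set of symmetries that put the pin of $i$ near anchor $s\in\{1,2\}$. If $D_N>0$ and one of these sets is empty, discard one anchor for which this happens and reset $D_N=0$.

We say that $\sigma$ *settles* $N$ if all of its pins are near the same anchor. Put $U_N(\sigma)=0$ in that case and $U_N(\sigma)=D_N$ otherwise. Let $c_N(\sigma)$ be the least length of a forest joining every pin to an anchor.

*Lemma 6:* For every $\sigma$, the length $f=SMT(P_N(\sigma))$ satisfies $c_N+U_N\le33f$ and $f\le3c_N+U_N$.

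*Proof:* Center the first module at the origin, with the separating line above it. The original anchors are $(\pm x,y)$ with $x,y\ge0$. The other images are $(\pm x,-y)$ and, for a square, $(\pm y,\pm x)$, in which case $x\le y$. Each image is at most twice as far from its closest anchor as from the line. The pin's distance to the line is at most $f$. So one original anchor can be attached to the tree at cost at most $2f$, and all pins are within $3f$ of that anchor.

Either all pins are near that anchor, or the original anchors are at most $30f$ apart. The latter must hold if that anchor was discarded. This proves the first inequality, whether or not an anchor was discarded.

For the second, note that $f\le c_N+D_N$. If $N$ is settled, the optimal forest either joins all pins to the near anchor, giving $f\le c_N$, or has length at least $0.9D_N$, giving $f\le3c_N$. □

We next define a family $\mathcal E_i$ of at most 25 subsets of $\Sigma_i$. For a nonsquare module, it contains the sets obtained by prescribing none, one, or both of the two flips. For a square, it contains $\Sigma_i$, the singletons, and all pairs of one rotation and one reflection. The identity counts as a rotation.

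*Lemma 7:* If $D_N>0$, then $E_{N,i,s}\in\mathcal E_i$. Moreover, the intersection of any nonempty subfamily of $\mathcal E_i$ equals the intersection of at most two of its members.

*Proof:* For a nonsquare module, nearness constrains the two flips separately, which gives the first claim.

For a square $R_i$, write $D=D_N$ and assume that the anchors lie on a horizontal line. Any other module of $N$ also contains points near both anchors. The horizontal projections of the two modules therefore overlap, and one module lies above the other. Say the other module is on top. Then every point of $R_i$ near an anchor is less than $D/5$ from the top side of $R_i$.

Relative to the center of $R_i$, the images of its pin are $(\pm x,\pm y)$ and $(\pm y,\pm x)$, with $0\le x\le y$. Images near different anchors are more than $0.8D$ apart horizontally, so $y>0.4D$. Images near an anchor therefore have height greater than $D/5$. If $x\le D/5$, only $(\pm x,y)$ qualify, and these two are too close together. Hence $x>D/5$, and all images near one anchor lie in one open quadrant. Exactly one rotation and one reflection send the pin into that quadrant, which proves the first claim.

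The second claim is immediate if two members are disjoint, so suppose that they intersect pairwise. For a nonsquare module, select one member for each prescribed flip. For a square, a singleton member is itself the intersection. Otherwise the members other than $\Sigma_i$ are pairwise intersecting edges of a bipartite graph. They form a star, whose intersection is determined by at most two edges. □

To handle the forests, we solve a linear program. It has a probability distribution $y_i$ on each $\Omega_i$. For each net, it has capacities $x_N\ge0$ on the edges of the grid formed by the lines through the net's ports and anchors. Every vertex set that contains $p(N,i,a)$ and no anchor must have boundary capacity at least $y_i(a)$. When $D_N>0$, there are also variables $z_{N,1},z_{N,2}\ge0$ with

$$z_{N,1}+z_{N,2}\le1,\qquad z_{N,s}\le y_i(E_{N,i,s})\quad(i\in N).$$

Writing $len(x_N)$ for the capacity-weighted length, we minimize

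$$\sum_N w_N\,len(x_N)+\sum_{N:\,D_N>0}w_ND_N(1-z_{N,1}-z_{N,2}).$$

The program is solvable in polynomial time using minimum cuts. By Lemma 6, $\sigma^*$ gives an integral solution of value at most $33\,OPT$. Fix an optimal solution $(x,y,z)$.

For each net, $8x_N$ is feasible for the cut relaxation of joining all ports with $y_i(a)\ge1/8$ to the anchors. That relaxation can be rounded within a factor of two [12]. So we can compute such a forest $T_N$, including the anchors, with $len(T_N)\le16\,len(x_N)$.

Let $\ell_i$ be the shorter side of $R_i$. Define $d(N,i,a)$ to be the distance from $p(N,i,a)$ to $T_N$ if this is at most $2\ell_i$, and zero otherwise. Put $\pi_i(a)=\sum_{N\ni i}w_Nd(N,i,a)$.

*Lemma 8:* Every feasible solution $(x',y',z')$ satisfies $\sum_{i,a}y'_i(a)\pi_i(a)\le1024\sum_Nw_N\,len(x'_N)$.

*Proof:* Fix $N$. Around each port with $d=d(N,i,a)>0$, take the ball of radius $d/2$. It contains no anchor. Integrating the cut constraints over concentric balls shows that $x'_N$ has length at least $y'_i(a)d/2$ inside it.

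Suppose a point $v$ lies in this ball, and let $r=dist(v,T_N)$. Then $d/2\le r\le3d/2$. So the port is within $r$ of $v$, and $\ell_i\ge r/3$. Thus $R_i$ contains a square of side $r/3$ inside the square of side $8r/3$ centered at $v$. By disjointness, at most 64 modules can do so. Each contributes at most eight balls, so $v$ lies in at most 512 balls. Summing over the balls and then over the nets proves the lemma. □

For a nonsquare module, split $\Sigma_i$ into two *halves* according to whether the long direction is reversed. If one half has $y_i$-mass greater than $3/4$, call it $E_i^0$. In all other cases, including squares, put $E_i^0=\Sigma_i$.

Our formula has a variable $V_{i,E}$ for each $E\in\mathcal E_i$, which promises that $\sigma_i\in E$. When $D_N>0$, it also has variables $Z_{N,1},Z_{N,2}$, which promise to settle $N$. There are four kinds of clauses.

1. For $E,E'\in\mathcal E_i$, possibly equal, the clause $\neg V_{i,E}\vee\neg V_{i,E'}$ has weight $\min\{\pi_i(a):a\in E\cap E'\cap\Omega_i\}$. It is hard if this set is empty.
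2. The clauses $\neg Z_{N,s}\vee V_{i,E_{N,i,s}}$, for $i\in N$, are hard.
3. The clause $Z_{N,1}\vee Z_{N,2}$ has weight $w_ND_N$.
4. The unit clauses $V_{i,E_i^0}$ are hard.

*Lemma 9:* Some assignment satisfies all hard clauses and violates weight $O(OPT)$.

*Proof:* Start with the assignment that makes exactly the promises kept by $\sigma^*$. It satisfies all hard clauses, except possibly those of kind 4. On the other clauses, it violates weight at most

$$25^2\sum_i\pi_i(\sigma_i^*)+\sum_Nw_NU_N(\sigma^*),$$

which is $O(OPT)$ by Lemmas 6 and 8.

Give $V_{i,E}$ the value $y_i(E)$ and $Z_{N,s}$ the value $z_{N,s}$. A negated literal has the complementary value. The *deficit* of a clause whose literals have values $\xi,\xi'$ is $\max\{0,1-\xi-\xi'\}$. A clause of kind 1 has deficit at most $y_i(E\cap E')$. Hence the hard clauses of kinds 1 and 2 have deficit zero. For each other clause of kind 1, weight times deficit is at most $\sum_ay_i(a)\pi_i(a)$. The weighted deficits of kind 3 are part of the objective. By Lemma 8, the total weighted deficit of kinds 1–3 is $O(OPT)$.

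Choose $\theta$ uniformly from $(1/2,3/4)$, and force every literal of value greater than $\theta$ to be true. This is consistent and satisfies the clauses of kind 4. Any other clause becomes newly violated only if one literal is forced false and the other is not forced true. This means $\xi'\le\theta<1-\xi$, or the same with $\xi,\xi'$ exchanged. Its probability is at most eight times the deficit. So no hard clause is violated, and the expected violated weight is $O(OPT)$. □

*Theorem 4:* An $\alpha$-approximation for Min 2CNF Deletion on $O(n+k)$ variables yields an $O(\alpha)$-approximation for floorplan instances. In particular, floorplan instances have a randomized polynomial-time $O(\sqrt{\log(n+k)})$ approximation.

*Proof:* By Lemma 9, we can find an assignment that satisfies the hard clauses and violates weight $B=O(\alpha)OPT$. By Lemma 7, the intersection of the sets promised for module $i$ equals $E\cap E'$ for two of them. The corresponding clause of kind 1 is violated, so it is not hard. Choose $\sigma_i\in E\cap E'\cap\Omega_i$ attaining its weight. All promises are then kept, and

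$$\sum_i\pi_i(\sigma_i)+\sum_Nw_NU_N(\sigma)\le B.$$

Every selected pin is within $2\ell_i$ of $T_N$. For a square, some configuration has mass at least $1/8$, and $R_i$ has diameter $2\ell_i$. For a nonsquare module, the half containing $\sigma_i$ has mass at least $1/4$. One of its two configurations has mass at least $1/8$, and their ports are at most $\ell_i$ apart.

It follows that $c_N(\sigma)\le len(T_N)+\sum_{i\in N}d(N,i,\sigma_i)$. Lemma 6 now gives $cost(\sigma)\le3\cdot16\cdot33\,OPT+3B$. Routing each net by a minimum spanning tree loses at most a further factor of two. □

## VI. Conclusion

On sparse, separated layouts, the ports of an entire netlist can be chosen consistently and routed within $1+\epsilon$ of the minimum total length. For the orientation of arbitrary floorplans, the best ratio lies, up to constant factors and polynomial changes in size, between those of Min UnCut and Min 2CNF Deletion. The constants in our scheme are far too large for direct use, and we report no experiments. Open problems include reducing the window size to a polynomial in $1/\epsilon$, and allowing obstacles and routing capacities.

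## Appendix: Approximation Complexity of Coupled Routing

We first show that Theorems 2 and 3 need both conditions. Our encoding of cuts by flips follows the connection noted in [9].

*Theorem 5:* Unless P = NP, the following hold even for two-pin nets of unit weight.

1. There is no polynomial-time approximation scheme for $\tfrac12$-separated floorplan instances.
2. No finite ratio is achievable in polynomial time for nonoverlapping equal squares with arbitrary configuration lists.

*Proof:* 1) Take a graph with $v$ vertices and $f$ edges, and put $M=2(v+f)$. A *strip at height $y$* is the module $[-M,M]\times[y-1,y+1]$, with all flips allowed. Its pins will be at $(\pm M,y)$. Vertex $i$ gets a strip at height $2i$, and the $j$th edge gets a strip at height $2v+M+2j$.

For an edge $ii'$, one net joins the right end of strip $i$ to the right end of the edge's strip. Another joins the right end of strip $i'$ to the left end of the edge's strip. Terminals have diameter $2M$, and those of one net are at least $M$ apart.

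The total vertical length is a constant of at most $4fM$. The horizontal flips of the vertex strips define a cut. When an edge's strip is oriented optimally, its two nets have horizontal length zero if the edge is cut, and $2M$ otherwise. Thus $OPT\le6fM$, and a $(1+\epsilon)$-approximation gives a cut within $3\epsilon f$ edges of the maximum. The maximum is at least $f/2$, so we would obtain an approximation scheme for Max Cut, contrary to [15].

2) It is NP-complete to decide whether a square array, of side given in unary, can be filled from a given set of edge-colored tiles so that adjacent colors match [11, problem GP13]. Use one square module for each position and one configuration for each tile. Each side of a module carries a pin, whose offset from the left or bottom end is the number of that side's color. One net joins the two pins on each shared side. Then $OPT=0$ exactly when a tiling exists. □

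The Min UnCut problem asks for a cut that leaves the fewest edges uncut.

*Theorem 6:* An $\alpha$-approximation for floorplan instances with $n$ modules and $k$ two-pin nets yields a $2\alpha$-approximation for Min UnCut on graphs with $n$ vertices and $k$ edges.

*Proof:* Bipartite graphs are solved directly, so let the optimum be $u^*\ge1$. Put $M=nk$ and use only the vertex strips above. For each edge, join the right end of one strip to the left end of the other. A choice leaving $u$ edges uncut costs $c+2Mu$, where $c\le2M$ is the total vertical length. An $\alpha$-approximation therefore satisfies $2Mu\le\alpha(2M+2Mu^*)\le4\alpha Mu^*$. □

Under the Unique Games Conjecture, it is NP-hard to approximate Min UnCut within any constant [18], and so the same holds for floorplan instances. A proof of the conjecture has been announced in [23]. None of our theorems depends on it.
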